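# Optimal Arithmetic Complexity of Knapsack and Point Location via Feature Concatenation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point location asks for the signs of $n$ fixed linear forms at an input $x\in\mathbb R^d$. Oblique decision trees solve it with few tests, but a single test can cost $d$ arithmetic operations. For Knapsack, this leaves a factor $d$ between the known operation counts and Ben-Or's $\Omega(d^2)$ lower bound. We close this gap with trees that append projections to the feature vector and reuse them along the decision path. For $L$-bit integer coefficients, they locate every real input in $O(d^2+d\log n+d^{3/2}\sqrt L)$ operations, comparisons included. Hence the algebraic computation tree complexity of Knapsack is $\Theta(d^2)$. The bound is optimal among linear computation trees when $\log d\le L\le d$. Some dependence on $L$ is necessary: with $\mathrm{poly}(d,\log n)$ bits, even randomized algebraic computation trees can need $\Omega(d^2\log n/\log(d\log n))$ operations.

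## 1 Introduction

Many tasks amount to locating a point in a fixed arrangement of hyperplanes. Examples are nearest neighbor search, evaluating a ReLU layer, and Knapsack, which asks whether some subset of $d$ real numbers sums to $1$. Linear decision trees, called oblique trees in machine learning, solve these tasks with remarkably few tests (Meyer auf der Heide, 1984; Kane et al., 2019; Hopkins et al., 2020).

The number of tests, however, ignores the cost of evaluating them. For Knapsack, the trees of Kane et al. (2019) make $O(d^2\log d)$ tests with coefficients in $\{-1,0,1\}$, which gives $O(d^3)$ operations with a table of partial sums. The lower bound of Ben-Or (1983) is $\Omega(d^2)$. To meet it, a tree must spend only a constant number of operations per test, although the hyperplanes it has to decide are dense.

Lyu et al. (2025) raise the same issue for regression trees. They measure efficiency by the number of parameters on a decision path, and observe that an ordinary oblique tree discards each projection after one use. Their FC-ODT appends the projection to the features and passes a residual to the children.

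We carry this mechanism over to exact computation. Our tree occasionally computes a dense projection, appends it, and replaces its working features by their residuals. Every test then compares at most two working features. We obtain three results.

- Integer arrangements admit point location in $O(d^2+d\log n+d^{3/2}\sqrt L)$ operations. In particular, Ben-Or's bound for Knapsack is tight.
- For $\log d\le L\le d$, the optimal depth of a linear computation tree is $\Theta(d^2+d\log n)$.
- For longer coefficients, $\Omega(d^2\log n/\log(d\log n))$ operations can be necessary. This determines the randomized arithmetic complexity of general point location up to logarithmic factors.

As in the cited work, the trees are nonuniform. They have exponential size, and their construction is not charged.

**Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 builds the tree, and Section 5 states the theorems, which Section 6 proves. Section 7 gives applications, and Section 8 lists what remains open.

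## 2 Related Work

### 2.1 Point Location and Knapsack

Dobkin and Lipton (1978) proved that Knapsack needs $\Omega(d^2)$ linear tests, and Ben-Or (1983) extended this to algebraic computation trees. Meyer auf der Heide (1984) gave the first trees of polynomial depth, and Meiser (1993) treated general arrangements. Ezra et al. (2020) reduced the query time on a real RAM to $O(d^3\log n)$.

For $L$-bit integer coefficients, Kane et al. (2019) use $O(d(L+\log d)\log n)$ tests. For real coefficients, Hopkins et al. (2020) use $O(d\log^2d\log n)$ tests with bounded error. Evaluating the tests directly multiplies both bounds by $d$. On the other side, counting cells cannot prove a lower bound beyond order $d\log n$.

### 2.2 Feature Concatenation

Gama (1997) passes constructed linear attributes down a tree, and Zhou and Feng (2017) concatenate predictions across layers of forests. We take from Lyu et al. (2025) the combination of concatenation with a residual update, and their cost measure. We do not use their statistical results.

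Our residual update is the space dilation of Shor (1970), used as in ellipsoidal rounding (Grötschel et al., 1988). Jiang (2021) tracks a lattice determinant through dimension reductions, and our potential is of that kind. Peeling off the leading direction of a real vector goes back to Meyer auf der Heide (1984) and Frank and Tardos (1987). Telescoping weighted searches is an idea of Fredman (1976). Our lower bounds count the sign patterns of programs with real parameters, following Goldberg and Jerrum (1995).

## 3 Preliminary

### 3.1 Setting

Throughout, $d,n\ge2$, logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. We identify $h\in\mathbb R^d$ with the form $h(x)=\langle h,x\rangle$. An *$L$-bit arrangement* is a finite set $H\subset\mathbb Z^d\setminus\{0\}$ whose entries have absolute value at most $2^L$, where $L\ge1$ is an integer. To *locate* $x\in\mathbb R^d$ is to output $(\operatorname{sign}h(x))_{h\in H}\in\{-,0,+\}^H$. Affine hyperplanes are handled by an extra coordinate equal to $1$.

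### 3.2 Trees

A *concatenation tree* starts with the features $x_1,\dots,x_d$. Each internal node does one of two things:

- it appends a feature $\beta f+\beta'f'$, where $f,f'$ are available features and $\beta,\beta'$ are real constants;
- it branches three ways on the sign of one available feature.

Leaves carry outputs, and the *depth* counts nodes of both kinds. Thus depth bounds both the operations and the parameters on a path, up to a constant factor. In algebraic complexity this model is called a linear computation tree.

An *algebraic computation tree* instead appends a real constant, or the sum, difference, product or quotient of two features, and never divides by zero. It simulates a concatenation tree with constant overhead. A *randomized* tree of depth $T$ is a distribution over trees of depth at most $T$ that is correct with probability at least $2/3$ on every input.

We use four published facts.

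**(F1)** Any $q$ real polynomials of degree at most $D\ge1$ in $p$ variables realize at most $(8eDq)^p$ sign vectors in $\{-,0,+\}^q$ (Warren, 1968; Pollack and Roy, 1993).

**(F2)** Give linearly ordered outcomes positive weights $\lambda_i$ with sum $\lambda$. Some binary search tree finds each outcome $i$ in at most $\log(\lambda/\lambda_i)+2$ threshold comparisons (Gilbert and Moore, 1959).

**(F3)** If a real univariate polynomial and all its derivatives have the same signs at two points, then the polynomial has constant sign on the closed interval between them (Thom's lemma; see Basu et al., 2006).

**(F4)** Every algebraic computation tree for Knapsack on $\mathbb R^d$ has depth $\Omega(d^2)$ (Ben-Or, 1983).

## 4 The Proposed Approach

Fix an $L$-bit arrangement $H$ of $n$ forms and an integer $R\ge9d$, and put $\rho=\sqrt d\,2^L$. The tree maintains the set $U\subseteq H$ of undecided forms, together with a list of working features. Both depend only on the current node.

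**Definition 1 (Frame).** A *frame* for $U$ is a list $z=(z_1,\dots,z_r)$ of linearly independent forms whose values at $x$ are available features, such that every $h\in U$ satisfies
$$h=\sum_j\alpha_j(h)z_j,\qquad \|\alpha(h)\|\le1 .$$
It is *full* if $U$ spans the same space as $z$. It is *round* if for every unit vector $w\in\mathbb R^r$, some $h\in U$ has $|\langle\alpha(h),w\rangle|\ge1/R$.

Since $h(x)=\langle\alpha(h),z(x)\rangle$, a round frame satisfies
$$\max_{h\in U}|h(x)|\ \le\ \|z(x)\|\ \le\ R\max_{h\in U}|h(x)|\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

### 4.1 Feature Concatenation

All dense arithmetic happens in one routine, which uses at most $2d$ nodes.

> **Algorithm 1.** $\mathrm{Concat}(w,\lambda,c)$
> 1. Append the projection $f=\langle w,z\rangle$.
> 2. Append the residuals $c(z_j-\lambda w_jf)$ for $j=1,\dots,r$, and take them as the new $z$.

We use it in two ways.

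*Drop.* If the frame is not full, take a unit vector $w$ orthogonal to $\alpha(h)$ for all $h\in U$. Apply a reflection taking $w$ to the last coordinate vector. This is one call with $\lambda=2$ and $c=1$. The last coordinate of each such $\alpha(h)$ is now zero, so we discard $z_r$. The lengths of coefficient vectors are unchanged on $\operatorname{span}U$.

*Dilate.* If the frame is full but not round, take a unit vector $w$ with $|\langle\alpha(h),w\rangle|<1/R$ for all $h\in U$. Call $\mathrm{Concat}(w,1-1/t,c)$ with $t=R/\sqrt d$ and $c=\sqrt{1+1/d}$. The coefficients become
$$\alpha'=c^{-1}\bigl(\alpha+(t-1)\langle w,\alpha\rangle w\bigr).\tag{2}$$
For $h\in U$ we have $\|\alpha'(h)\|^2\le c^{-2}(1+t^2/R^2)=1$, so the result is again a frame.

### 4.2 Finding Two-Term Splits

In a round frame, the tree measures the direction of $z(x)$.

> **Algorithm 2.** Measure
> 1. Using $O(d)$ nodes, select a feature $s=\pm z_j$ with $s(x)=\max_j|z_j(x)|$. If $s(x)=0$, assign sign $0$ to all of $U$ and end the computation.
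> 2. For each $j$, determine $\mu_j=\lfloor R^2z_j(x)/s(x)\rfloor$. Put $v=\mu/R^2$.
> 3. For each $h\in U$ with $|\langle\alpha(h),v\rangle|>\sqrt d/R^2$, assign the sign of $\langle\alpha(h),v\rangle$ and delete $h$ from $U$.

The assigned signs are correct because $\|z(x)/s(x)-v\|\le\sqrt d/R^2$. Step 3 needs no nodes, since $v$ is determined by the path. Step 2 can be done by binary search, since for an integer $\ell$ we have $\mu_j\ge\ell$ exactly when $R^2z_j(x)-\ell s(x)\ge0$.

### 4.3 Tree Construction

> **Algorithm 3.** Locate
> 1. Add the $d$ coordinate forms to $H$. Set $U=H$ and $z=(\rho x_1,\dots,\rho x_d)$.
> 2. While $U\neq\emptyset$: drop until the frame is full, dilate until it is round, and then measure.

The *skeleton* is the tree of Algorithm 3 in which each $\mu_j$ is determined by a single multiway node, with unreachable branches removed. Put
$$N=1+d+\frac{2d\log\rho}{\log R}.$$

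**Lemma 1 (Few projections).** *Every path of the skeleton has at most $N$ drops, $N$ dilations and $N$ measurements, and hence $O(dN)$ nodes.*

**Lemma 2 (Few leaves).** *The skeleton has at most $(nR)^{O(d)}\,2^{O(dN)}$ leaves.*

**Remark 1.** Plain binary search would spend about $d\log R$ comparisons on every measurement. Lemma 2 lets us pay this amount once for the whole path. The reason is (1): in a round frame, the working features carry almost no information beyond the ratios $h(x)/h'(x)$ for $h,h'\in H$.

## 5 Theoretical Analysis

**Theorem 1 (Upper bound).** *Every $L$-bit arrangement of $n$ forms on $\mathbb R^d$ has a concatenation tree that locates every $x\in\mathbb R^d$ and has depth*
$$O\bigl(d^2+d\log n+d^{3/2}\sqrt L\bigr).$$

**Theorem 2 (Optimality).** *Let $\log d\le L\le d$ and $d\le n\le2^{dL}$. Over all $L$-bit arrangements of at most $n$ forms, the worst-case optimal depth of a concatenation tree is $\Theta(d^2+d\log n)$.*

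**Remark 2.** When $n\ge2^d$, the lower bound comes from counting outputs. In that range it also holds for nonlinear trees, even if their arithmetic is free.

**Theorem 3 (Long coefficients).** *There is an absolute constant $C_0$ such that for all $d\ge2$ and $n\ge d^{C_0}$, some $O(d^4\log^3n)$-bit arrangement of at most $n$ forms on $\mathbb R^d$ has the following property. Every randomized algebraic computation tree that locates points in it has depth*
$$\Omega\!\left(\frac{d^2\log n}{\log(d\log n)}\right).$$

**Remark 3.** Theorem 1.5 of Hopkins et al. (2020) gives, for every real arrangement, a bounded-error tree with $O(d\log^2d\log n)$ linear tests. Such a tree uses $O(d^2\log^2d\log n)$ operations, so Theorem 3 is tight within a factor $O(\log^2d\,\log(d\log n))$. For $n=2^d$, our results show that $O(d^2)$ operations suffice with $d$-bit coefficients, while $\Omega(d^3/\log d)$ can be needed with $O(d^7)$ bits.

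## 6 Proofs

### 6.1 Proof of Lemma 1

For a full frame with $U\ne\emptyset$, let $V=\operatorname{span}U$. Let $\Phi$ be the covolume of the lattice $\alpha(V\cap\mathbb Z^d)$ in $\mathbb R^r$. This lattice contains $r$ independent vectors $\alpha(h)$ of length at most $1$, so $\Phi\le1$ by Hadamard's inequality. Initially $\Phi=\rho^{-d}$.

By (2), a dilation multiplies $\Phi$ by
$$tc^{-r}\ge R/\sqrt{ed}\ge\sqrt R .$$

Now suppose a measurement and the following drops replace $V$ by a subspace $V'$ of dimension $r'\ge1$, with new covolume $\Phi'$. Take a lattice basis of $V'\cap\mathbb Z^d$, and complete it to a basis of $V$ with $r-r'$ members of the old set $U$. In the old coordinates, these vectors generate a full-rank sublattice. Its covolume is at most $\Phi'$, because drops preserve lengths on $V'$ and each added vector has length at most $1$. Hence $\Phi\le\Phi'$.

It follows that a path has at most $2d\log\rho/\log R$ dilations. It clearly has at most $d$ drops.

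In Algorithm 2, one coordinate of $v$ is exactly $\pm1$, so $\|v\|\ge1$. Every surviving form therefore satisfies
$$\bigl|\langle\alpha(h),v/\|v\|\rangle\bigr|\le\sqrt d/R^2<1/R .$$
The frame is no longer round, so a drop or a dilation occurs between any two measurements. ∎

### 6.2 Proof of Lemma 2

Call two inputs *equivalent* if they give the same signs to all the forms
$$R^4h-\ell h',\qquad h,h'\in H,\quad \ell\in\mathbb Z,\quad|\ell|\le R^4 .$$
Here $H$ includes the coordinate forms. By (F1), there are $(nR)^{O(d)}$ equivalence classes.

Let $x,x'$ be equivalent inputs that reach the same multiway node. They share the set $U$, the round frame $z$ and the feature $s$, which is positive at both. The forms above include positive multiples of $h$ and $h\pm h'$. So one form $h^*\in U$ maximizes $|h|$ over $U$ at both inputs, and it has the same sign at both. By (1), this sign is nonzero.

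Positive scaling changes neither paths nor classes, so we may assume $h^*(x)=h^*(x')=\pm1$. For $h\in U$, the numbers $h(x),h(x')\in[-1,1]$ then compare in the same way with every multiple of $R^{-4}$. Thus $|h(x-x')|\le R^{-4}$. Applying (1) to $x-x'$ and to $x$ gives
$$\|z(x)-z(x')\|\le R^{-3},\qquad s(x)\ge\|z(x)\|/\sqrt d\ge1/\sqrt d .$$
Since $|z_j(x')|\le s(x')$, we obtain
$$\left|\frac{z_j(x)}{s(x)}-\frac{z_j(x')}{s(x')}\right|\le\frac{|z_j(x)-z_j(x')|+|s(x)-s(x')|}{s(x)}\le\frac{2\sqrt d}{R^3}<\frac1{R^2}.$$
The two values of $\mu_j$ therefore differ by at most one.

So a single class enters at most two children of any multiway node, and at most three children of any other node. By Lemma 1, it reaches at most $3^{O(dN)}$ leaves. Summing over the classes proves the lemma. ∎

### 6.3 Proof of Theorem 1

Let $\lambda(\nu)$ be the number of skeleton leaves below a node $\nu$. The children of a multiway node are ordered by the value of $\mu_j$. Replace each such node by the search tree of (F2), with these leaf counts as weights. One comparison costs two nodes: append $R^2z_j-\ell s$, then branch on its sign. The zero and positive branches get copies of the same subtree.

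Passing from $\nu$ to its child $\nu'$ takes at most $\log(\lambda(\nu)/\lambda(\nu'))+2$ comparisons. Along a path, these logarithms sum to at most $\log\lambda(\mathrm{root})$. By Lemmas 1 and 2, the depth is
$$O\bigl(dN+d\log(nR)\bigr)=O\!\left(d^2+d\log n+d\log R+\frac{d^2\log\rho}{\log R}\right).$$
Choose $R=9d\cdot2^{\lceil\sqrt{d\log\rho}\,\rceil}$. Since $\log\rho=L+\frac12\log d$, the last two terms are $O(d^2+d^{3/2}\sqrt L)$. ∎

### 6.4 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bounds here and in Section 6.5, we may assume $d=2k$, by fixing one coordinate to zero if needed. Write $x=(u,y)\in\mathbb R^k\times\mathbb R^k$. The *shape* of a path is its list of instructions and outcomes, with the real constants left unspecified. There are $(T+d)^{O(T)}$ shapes of length at most $T$.

*The term $d^2$.* For each matrix $A\in\{1,\dots,2^L\}^{k\times k}$, consider the $k$ forms $y_i-(Au)_i$. Suppose each of these arrangements has a concatenation tree of depth at most $T$, where $T\le d^2$.

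The subspace $E=\{y=Au\}$ is a finite union of leaf regions, so one of those regions has dimension $k$. A leaf region is relatively open in the subspace cut out by the tests with outcome zero. For this leaf, that subspace must be $E$. Hence $k$ of its tests form a system $Pu+Qy=0$ with $Q$ invertible and $A=-Q^{-1}P$.

Fix the shape and the choice of these $k$ tests. The entries of $P$ and $Q$ are then polynomials of degree at most $T$ in at most $2T$ constants. The matrix $A$ is determined by the signs of the polynomials
$$(\operatorname{adj}(Q)P)_{ij}+\ell\det Q,\qquad i,j\le k,\quad 1\le\ell\le2^L,$$
which have degree at most $kT$. By (F1),
$$2^{k^2L}\le2^{O(T(L+\log d))}.$$
As $L\ge\log d$, this gives $T=\Omega(d^2)$.

*The term $d\log n$.* We may assume $n\ge d^6$, since otherwise the first term dominates. Take $q=\min\{\lfloor n/k\rfloor,2^{kL}\}\ge n^{1/3}$ distinct vectors $a\in\{1,\dots,2^L\}^k$, and all the forms $y_i-\langle a,u\rangle$. Fix $u$ so that the $q$ values $\langle a,u\rangle$ are distinct. Varying $y$ produces at least $q^k$ outputs, so the depth is at least $k\log_3q=\Omega(d\log n)$. ∎

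### 6.5 Proof of Theorem 3

We build an arrangement from random vectors at many scales. A typical path of a correct tree reveals many of these vectors, and a short path has too few constants to do so.

Let $d=2k$ and $J\ge48$, and put
$$M=k^2J,\qquad m=12M,\qquad g=CM,\qquad\varepsilon=2^{-g},$$
where $C\ge10$ is an integer constant chosen at the end. Until then, implied constants do not depend on $C$. We show that depth $T=\lfloor M/16\rfloor$ does not suffice.

**Step 1: the arrangement.** For a word $\sigma\in[m]^j$ with $1\le j\le J$, put $e(\sigma)=(j-1)m+\sigma_j$. For each $i\in[k]$ and each such word, draw $b_{i,\sigma}$ independently and uniformly from the grid $\{1,1+\varepsilon,\dots,2-\varepsilon\}^k$. Define
$$a_{i,\sigma}=\sum_{\tau}\varepsilon^{e(\tau)}b_{i,\tau},$$
where $\tau$ ranges over the nonempty prefixes of $\sigma$. For the empty word this sum is $0$.

The arrangement consists of the $km^J$ forms $y_i-\langle a_{i,\sigma},u\rangle$ with $\sigma\in[m]^J$. After clearing denominators, it has bit length $g(Jm+1)$.

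For $\omega=(\omega_1,\dots,\omega_k)\in([m]^J)^k$ and $u\in[0,1]^k$, let $x(\omega,u)$ be the input with $y_i=\langle a_{i,\omega_i},u\rangle$. Suppose a randomized tree of depth $T$ exists. By averaging, some deterministic tree of depth at most $T$ is correct on $x(\omega,u)$ with probability at least $2/3$ over uniform $\omega$ and $u$. Fix that tree.

**Step 2: exposed vectors.** Write each feature as a numerator over a denominator. Each operation at most doubles their degrees. Multiplying the two, we get for each test node $\nu$ a polynomial $P_\nu(c,x)$ of degree at most $D=2^{T+1}$, where $c\in\mathbb R^T$ lists the constants on the path. It depends only on the shape of the path to $\nu$. Its sign is the outcome of the test for every input reaching $\nu$.

Fix $(i,j)\in[k]\times[J]$, and let $\sigma$ be the prefix of $\omega_i$ of length $j$. Let $\mathbf e_i$ be the unit vector of the coordinate $y_i$. Call $(i,j)$ *exposed* at $x=x(\omega,u)$ if, for some test $\nu$ on the path of $x$, the polynomial
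$$\xi\ \longmapsto\ P_\nu\bigl(c,\ x-\varepsilon^{e(\sigma)}\xi\,\mathbf e_i\bigr)\tag{3}$$
has nonconstant sign on the window
$$|\xi-\langle b_{i,\sigma},u\rangle|\le4k\varepsilon.\tag{4}$$

We claim that each pair is exposed with probability at least $1/2$. Fix $u\ne0$ and all letters of $\omega$ except the $j$th letter $t$ of $\omega_i$. This gives inputs $x^1,\dots,x^m$ that differ only in $y_i$. Write $b_t$ and $e_t$ for the corresponding $b_{i,\sigma}$ and $e(\sigma)$. Let $x^\infty$ be the input on the same line with $y_i=\langle a_{i,\sigma^-},u\rangle$, where $\sigma^-$ is the common prefix of length $j-1$.

Exponents increase strictly along a word, and the entries of each $b_{i,\tau}$ lie in $[1,2)$. Therefore, for $t<t'$,
$$0\le\frac{y_i^t-y_i^\infty}{\varepsilon^{e_t}}-\langle b_t,u\rangle\le4\varepsilon\|u\|_1,\qquad 0\le\frac{y_i^{t'}-y_i^\infty}{\varepsilon^{e_t}}\le4\varepsilon\|u\|_1 .\tag{5}$$
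Since $\langle b_t,u\rangle\ge\|u\|_1>0$, the values $y_i^t$ are distinct. Each $x^t$ lies on its own hyperplane, which contains none of the other $x^{t'}$, so their correct outputs are distinct. At most one correctly handled $x^t$ can thus follow $x^\infty$ to its leaf.

Now suppose that $x^t$ and $x^{t'}$, with $t<t'$, leave the path of $x^\infty$ at the same test $\nu$. Then $P_\nu$ has different signs at $x^\infty$ and $x^{t'}$. By (5), both points lie in the window (4) of $x^t$. So $(i,j)$ is exposed at $x^t$.

The path of $x^\infty$ has at most $T$ tests. Hence at most $T+1$ values of $t$ are handled correctly without exposure. As $(T+1)/m\le1/6$, the claim follows.

**Step 3: many inputs on one path.** By the claim, with probability at least $1/3$, at least a quarter of the pairs are exposed. By pigeonholing, there are a tuple $\omega$, a path, and a set $G$ of at least $kJ/4$ pairs with the following property. The set $S$ of those $u$ for which $x(\omega,u)$ follows this path and exposes all of $G$ has volume at least $3^{-T-1}2^{-kJ}$.

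Choose $u_1,\dots,u_k\in S$ whose determinant has at least half the supremal absolute value. By Cramer's rule, every point of $S$ has coordinates in $[-2,2]$ in this basis. Therefore
$$|\det(u_1,\dots,u_k)|\ge4^{-k}\operatorname{vol}S\ge2^{-7M}.$$
This matrix has norm at most $k$, so its least singular value is at least $2^{-8M}$. Round its entries down to multiples of $\varepsilon$, obtaining $\hat u_1,\dots,\hat u_k$. The rounded matrix has least singular value at least $2^{-8M-1}$. Put $x_l=x(\omega,u_l)$.

**Step 4: counting.** A *record* consists of the following data:

- the tuple $\omega$, a set $G$ of at least $kJ/4$ pairs, and the shape of the path;
- the grid points $\hat u_1,\dots,\hat u_k$, subject to the singular value bound;
- for every test $\nu$ of the shape, every $l\le k$ and every $(i,j)\in G$, the signs of (3) with $x=x_l$, and of all its $\xi$-derivatives, at every $\xi\in\varepsilon\mathbb Z\cap[-1,2k+1]$.

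Given the first item, the third is a sign vector of $2^{g+O(M)}$ fixed polynomials of degree at most $D$ in the $T+2k^2$ variables $(c,x_1,\dots,x_k)$. We allow every realizable sign vector. The set of records is then independent of the random arrangement. By (F1), its size is at most
$$2^{(T+3k^2)g+O(M^2)}\le2^{Mg/8+O(M^2)}.\tag{6}$$

Fix a record, an index $l$ and a pair $(i,j)\in G$. Mark a grid interval $[\xi,\xi+\varepsilon]$ if the recorded signs at its two endpoints differ for some test. A marked interval contains a root of a nonzero derivative of (3), of order zero or more. So there are at most $2TD(D+1)=2^{O(M)}$ marked intervals.

By (F3), every polynomial (3) has constant sign on each unmarked interval. Exposure therefore forces a marked interval to meet the window (4). Writing $b=b_{i,\sigma}$, we conclude that $\langle b,\hat u_l\rangle$ is within $7k\varepsilon$ of one of $2^{O(M)}$ numbers determined by the record.

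Choose one such number for each $l$. The singular value bound then confines $b$ to a set of diameter $2^{O(M)}\varepsilon$. In total, the record allows only $2^{O(kM)}$ of the $2^{kg}$ possible values of $b$.

The vectors belonging to different pairs in $G$ are independent, and $M/4\le k|G|\le M$. So a fixed record allows all of them with probability at most $2^{-Mg/4+O(M^2)}$. By (6), the probability that any record does so is at most
$$2^{-Mg/8+O(M^2)},$$
which is less than $1$ when $C$ is large. Steps 2 and 3 produce such a record whenever a randomized tree of depth $T$ exists. Hence some arrangement has no such tree.

Finally, take $J=\lfloor\log(n/k)/\log(12k^2\log n)\rfloor$. Then $km^J\le n$, and the bit length is $O(k^4J^3)=O(d^4\log^3n)$. If $C_0$ is large, then $J\ge48$ and $J=\Omega(\log n/\log(d\log n))$. ∎

## 7 Applications

### 7.1 Knapsack and Combinatorial Optimization

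**Corollary 1.** *The algebraic computation tree complexity of Knapsack on $\mathbb R^d$ is $\Theta(d^2)$. Moreover, for every fixed nonempty $\mathcal F\subseteq\{0,1\}^d$, a concatenation tree of depth $O(d^2)$ finds a minimizer of $\langle a,x\rangle$ over $a\in\mathcal F$.*

*Proof.* Apply Theorem 1 with $L=1$ to the $2^d$ forms $\langle a,x\rangle-x_{d+1}$, where $a\in\{0,1\}^d$, and set $x_{d+1}=1$. The matching lower bound is (F4). For the second claim, apply Theorem 1 to $\{-1,0,1\}^d\setminus\{0\}$. ∎

### 7.2 Query Time on a Real RAM

Storing the tree of Theorem 1 gives a point location data structure. For $L\le d$, it has query time $O(d^2+d\log n)$ and size $2^{O(d^2+d\log n)}$. The same bounds hold for exactly evaluating a one-hidden-layer ReLU network with scalar output and $n$ units, when the hidden weights and biases are $d$-bit integers. Indeed, the network is affine once the signs are known.

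Conversely, a query algorithm that handles real numbers only through $+,-,\times,\div$ and comparisons unrolls into an algebraic computation tree. Theorem 3 therefore bounds its query time, whatever storage it uses. Table 1 collects the operation counts.

**Table 1.** Operation counts. The earlier upper bounds derive from the works discussed in Sections 1 and 2.1.

| Problem | Earlier upper bound | New upper bound | Lower bound |
|---|---|---|---|
| Knapsack | $O(d^3)$ | $O(d^2)$ | $\Omega(d^2)$, Ben-Or |
| Point location, in the range of Theorem 2 | $O(d^2L\log n)$; randomized $O(d^2\log^2d\log n)$ | $O(d^2+d\log n)$ | matching for linear trees, Theorem 2 |
| Point location, any coefficients, $n\ge d^{C_0}$ | $O(d^3\log n)$; randomized $O(d^2\log^2d\log n)$ | none | $\Omega\bigl(\frac{d^2\log n}{\log(d\log n)}\bigr)$, Theorem 3 |

## 8 Conclusion

Reusing projections along a decision path brings the arithmetic cost of Knapsack down to Ben-Or's lower bound. It also gives optimal linear computation trees for arrangements of moderate bit length. With long coefficients, no form of reuse improves on the known randomized bound by more than logarithmic factors. We have not determined the exact dependence on $L$ between these regimes, or the logarithmic factors in the second.

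## References

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

D. Dobkin and R. J. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. *J. Comput. Syst. Sci.*, 16, 1978.

E. Ezra, S. Har-Peled, H. Kaplan, and M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. *Discrete Comput. Geom.*, 64, 2020. arXiv:1712.02913.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

M. L. Fredman. How good is the information theory bound in sorting? *Theoret. Comput. Sci.*, 1, 1976.

J. Gama. Oblique linear tree. *Intelligent Data Analysis (IDA)*, 1997.

E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell Syst. Tech. J.*, 38, 1959.

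P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020. arXiv:2004.11380.

H. Jiang. Minimizing convex functions with integral minimizers. *SODA*, 2021.

D. M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for k-SUM and related problems. *J. ACM*, 66, 2019. arXiv:1705.01720.

S.-H. Lyu, Y.-X. He, Y. Wang, Z. Qu, B. Tang, and B. Ye. Enhance learning efficiency of oblique decision tree via feature concatenation. arXiv:2502.00465, 2025.

S. Meiser. Point location in arrangements of hyperplanes. *Inform. Comput.*, 106, 1993.

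F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM*, 31, 1984.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 1993.

N. Z. Shor. Utilization of the operation of space dilatation in the minimization of convex functions. *Cybernetics*, 6, 1970.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

Z.-H. Zhou and J. Feng. Deep forest: towards an alternative to deep neural networks. *IJCAI*, 2017.
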